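# Solving the inverse representation problem by deleting conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a positive probability distribution faithfully represents a hidden set of single-elementary conditionals, and that generators of its kernel are given. Kern-Isberner showed how to find a set of conditionals with the same kernel, provided that a certain system of group equations can be solved. We prove this result in a few lines and without that proviso, by deleting every conditional that some generator fails to balance. If the distribution is the maximum entropy model of the hidden set, it is also that of the computed set. We also verify the original joining procedure from a single invariant. Its monotonicity requires joined antecedents to be disjoint, which can always be arranged.

## 1 Introduction

An inductive representation method, such as the principle of maximum entropy (*ME*), completes a set of conditionals to a probability distribution. The *inverse representation problem* asks for the way back: given the distribution $P$, find conditionals that account for it.

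Kern-Isberner [5] approached this problem through the multiplicative relations among the values of $P$, which form its *kernel*. She assumes that $P$ is positive, that its kernel is known, and that it equals the kernel of a hidden set $\mathcal R$ of single-elementary conditionals. Her main result [5, Section 5] constructs sets of conditionals whose kernels increase from the trivial group and stay within the kernel of $\mathcal R$. They reach that kernel if all of certain group equations can be solved. The argument attaches a free abelian group and two homomorphisms to each stage, and runs through Lemmas 1 and 6, Theorem 7, Corollary 8, Proposition 9, Corollary 10, Lemma 11 and Corollary 12 of [5]. Equations that the construction cannot handle are left as an open problem.

In this paper, we obtain such a chain under the same assumptions, and show that it always reaches the kernel of $\mathcal R$ (Theorem 2). We start from *all* single-elementary conditionals and only ever delete. No member of $\mathcal R$ can be deleted, so the proof comes down to a chain of set inclusions. It uses no auxiliary homomorphism and solves no equation. Since the result of [5] may also be read as a statement about its particular procedure, we give a separate short proof for that procedure (Theorem 4). There, one intermediate claim of [5] needs a correction.

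The framework and the joining procedure are due to [5]. They were developed further in [6, 1, 7] and implemented in CondorCKD [2]. As far as we know, these accounts retain the approach through group equations. We have not checked their full texts, nor the manuscript to which [5] defers its proofs, so our detailed comparison is with [5]. Deleting every candidate that the data refute is a classical idea in learning theory: see Valiant's algorithm for conjunctions [8] and the closure algorithm [4]. The linear algebra in Section 4 is standard for log-linear models (cf. [3]). Our contribution is to apply the deletion idea to kernels of conditional structures. No result of these papers is used in the proofs.

Sections 2 and 3 fix notation, and Section 4 relates kernels to distributions. Section 5 contains the main theorem and the treatment of the joining procedure. Examples follow in Section 6, and Section 7 concludes.

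## 2 Basic notations

Let $\Omega$ be the set of worlds over $N\geqslant 1$ propositional atoms. We identify a formula $A$ with its set of models and write $\mathbf 1_A$ for its indicator vector. As usual, $AB$ means $A\wedge B$ and $\overline A$ means $\neg A$. For an atom $v$, the symbol $\dot v$ stands for either $v$ or $\overline v$.

A conditional $(v|A)$ is *single-elementary* if $v$ is an atom and $A$ is a consistent, possibly empty conjunction of literals over the other atoms. Negated consequents need not be considered, because $(\overline v|A)$ and $(v|A)$ have the same kernel and express the same probabilistic constraints. Let $\mathcal E$ be the set of all $N3^{N-1}$ single-elementary conditionals. Let $\mathcal B\subseteq\mathcal E$ consist of the *basic* ones, whose antecedents mention all the other atoms.

Throughout, $P$ is a positive distribution on $\Omega$, and sets of conditionals are finite. For a set $\mathcal S$ of conditionals with consistent antecedents, $\mathcal S^P$ denotes the constraints
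$$Q(AB)=P(B|A)\,Q(A),\qquad (B|A)\in\mathcal S,$$
on a distribution $Q$. The unique solution of maximal entropy is $ME(\mathcal S^P)$.

## 3 Conditional structures

We write the free abelian group $\widehat\Omega$ of [5] additively, as $\mathbb Z^\Omega$. For $u\in\mathbb Z^\Omega$ and a formula $A$, put $u(A)=\sum_{\omega\models A}u(\omega)$.

The *conditional structure* $\sigma_{\mathcal S}(u)$ has two exponents for each $(B|A)\in\mathcal S$, namely $u(AB)$ and $u(A\overline B)$. We say that $u$ *balances* $(B|A)$ if both vanish. The group called $\mathit{ker}_0\,\sigma_{\mathcal S}$ in [5] is then
$$K(\mathcal S)=\{u\in\mathbb Z^\Omega \mid u(\top)=0 \text{ and } u \text{ balances every member of }\mathcal S\}.$$
Directly from this definition,
$$\mathcal S\supseteq\mathcal S'\ \text{ implies }\ K(\mathcal S)\subseteq K(\mathcal S'),\qquad\text{and}\qquad K(\mathcal B)=\{0\}. \tag{1}$$
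The second statement holds because every world has the form $C\dot v$ for some basic conditional $(v|C)$.

## 4 Indifferent and faithful representations

The kernel of $P$, called $\mathit{ker}_0\,P$ in [5], is
$$K(P)=\Big\{u\in\mathbb Z^\Omega \;\Big|\; u(\top)=0,\ \prod_\omega P(\omega)^{u(\omega)}=1\Big\}.$$
The distribution $P$ is *indifferent* with respect to $\mathcal R$ if $K(\mathcal R)\subseteq K(P)$. It represents $\mathcal R$ *faithfully* if $K(\mathcal R)=K(P)$.

The rest of this section is not needed for Theorems 2 and 4. Let $V(\mathcal S)\subseteq\mathbb R^\Omega$ be the span of $\mathbf 1_\top$ and of all $\mathbf 1_{AB},\mathbf 1_{A\overline B}$ with $(B|A)\in\mathcal S$. Then $K(\mathcal S)$ is the set of integer vectors in $V(\mathcal S)^\perp$. By Gaussian elimination, a homogeneous linear system with integer coefficients has a basis of integer solutions. Hence
$$V(\mathcal S)=K(\mathcal S)^\perp. \tag{2}$$
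This gives the characterization of indifference in [5, Theorem 5] at once.

**Proposition 1.** *$P$ is indifferent with respect to $\mathcal R=\{(B_1|A_1),\dots,(B_n|A_n)\}$ iff there are positive reals $\alpha_0,\alpha_i^+,\alpha_i^-$ with*
$$P(\omega)=\alpha_0\prod_{i:\ \omega\models A_iB_i}\alpha_i^+\prod_{i:\ \omega\models A_i\overline{B_i}}\alpha_i^-\qquad(\omega\in\Omega). \tag{3}$$

*Proof.* Indifference says that $\log P\in K(\mathcal R)^\perp$, and (3) says that $\log P\in V(\mathcal R)$. Apply (2). ∎

## 5 Discovering conditional structures

### 5.1 Deleting conditionals

Given $u_1,\dots,u_r\in\mathbb Z^\Omega$, set
$$\mathcal S_0=\mathcal E,\qquad \mathcal S_t=\{\varphi\in\mathcal S_{t-1}\mid u_t\text{ balances }\varphi\}\quad(1\leqslant t\leqslant r).$$
This construction does not refer to the hidden set. We can now state the main result.

**Theorem 2.** *Let $\mathcal R\subseteq\mathcal E$ and $u_1,\dots,u_r\in K(\mathcal R)$.*

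*(i) $\{0\}=K(\mathcal S_0)\subseteq K(\mathcal S_1)\subseteq\dots\subseteq K(\mathcal S_r)\subseteq K(\mathcal R)$.*

*(ii) If the $u_t$ generate $K(\mathcal R)$, then $K(\mathcal S_r)=K(\mathcal R)$. In particular, if $P$ represents $\mathcal R$ faithfully and the $u_t$ generate $K(P)$, then $P$ represents $\mathcal S_r$ faithfully.*

*(iii) If $P=ME(\mathcal R^P)$, then $P=ME(\mathcal S_t^P)$ for every $t$.*

*Proof.* Each $u_t$ balances every member of $\mathcal R$, so no member of $\mathcal R$ is deleted:
$$\mathcal E=\mathcal S_0\supseteq\mathcal S_1\supseteq\dots\supseteq\mathcal S_r\supseteq\mathcal R .$$
Together with (1) and $\mathcal B\subseteq\mathcal E$, this gives (i).

By construction, the group $K(\mathcal S_r)$ contains every $u_t$. If these generate $K(\mathcal R)$, then $K(\mathcal R)\subseteq K(\mathcal S_r)$, which gives (ii).

Finally, the solutions of $\mathcal S_t^P$ form a subset of the solutions of $\mathcal R^P$, and this subset contains $P$. If $P$ maximizes entropy on the larger set, it does so on the smaller one. This gives (iii). ∎

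The computation is also simple. For each $u_t$, its values on all $3^N$ conjunctions are obtained with at most one addition each, from $u_t(A)=u_t(Aw)+u_t(A\overline w)$ for an atom $w$ missing from $A$. So $O(rN3^N)$ arithmetic operations suffice, which is polynomial in $r$ and $|\Omega|$.

The set $\mathcal S_r$ may be redundant. It can be thinned out without knowing $\mathcal R$.

**Corollary 3.** *Let $\mathcal R\subseteq\mathcal E$, and let $u_1,\dots,u_r$ generate $K(\mathcal R)$. From $\mathcal S_r$ and $P$, linear algebra yields a set $\mathcal T\subseteq\mathcal S_r$ with $|\mathcal T|\leqslant2|\mathcal R|$ and $K(\mathcal T)=K(\mathcal R)$. If $P=ME(\mathcal R^P)$, then also $P=ME(\mathcal T^P)$.*

*Proof.* The constraint attached to $\varphi=(v|A)$ says that $Q$ is orthogonal to $f_\varphi=\mathbf 1_{Av}-P(v|A)\mathbf 1_A$. Choose $\mathcal T\subseteq\mathcal S_r$ so that its vectors $f_\varphi$ form a basis of the span of all $f_\varphi$, $\varphi\in\mathcal S_r$. These basis vectors lie in $V(\mathcal T)$ and are orthogonal to $P$, whereas $\mathbf 1_\top$ is not. Hence $\dim V(\mathcal T)\geqslant|\mathcal T|+1$.

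Now add members of $\mathcal S_r$ one at a time, each enlarging $V(\mathcal T)$, until $V(\mathcal T)=V(\mathcal S_r)$. The inequality is preserved. By Theorem 2(ii) and (2), we end with $V(\mathcal T)=V(\mathcal R)$, a space of dimension at most $2|\mathcal R|+1$. This proves the first assertion. The second follows from Theorem 2(iii), since $\mathcal T^P$ and $\mathcal S_r^P$ have the same solutions. ∎

### 5.2 Joining conditionals

We turn to the procedure of [5], with $\mathcal R\subseteq\mathcal E$ fixed. It maintains a family $\mathcal S$ which consists, for each atom $v$, of conditionals $(v|D_j)$, $j\in J_v$, whose antecedents do not mention $v$. Initially, $\mathcal S=\mathcal B$.

An *equation* for $v$ is a formal relation $\sum_{j\in J_v}e_js_j=0$ with integer coefficients. It is *trivial* if all $e_j$ vanish. It is *valid* if, for every $(v|A)\in\mathcal R$, it holds on replacing each $s_j$ by
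$$z_j=\begin{cases}1&\text{if }D_j\models A,\\0&\text{otherwise.}\end{cases}$$
This is congruence modulo $\mathit{ker}\,g^{(t)}$ in [5], since the $z_j$ are the exponents that define $g^{(t)}$. The *equations of* $u\in\mathbb Z^\Omega$ are
$$\sum_{j\in J_v}u(D_j\dot v)\,s_j=0,$$
one for each literal $\dot v$. Thus, if $u(\top)=0$, then $u\in K(\mathcal S)$ iff all equations of $u$ are trivial.

The procedure starts with a list of the equations of generators of $K(\mathcal R)$. A *step* uses a valid equation for some $v$ which, after renumbering, has the form
$$s_0=s_1+\dots+s_m\qquad(m\geqslant0). \tag{4}$$
It deletes $(v|D_0)$, replaces $D_k$ by $D_k\vee D_0$ for $1\leqslant k\leqslant m$, and substitutes (4) for $s_0$ throughout the list. We call the step *disjoint* if $D_0$ is disjoint from each of $D_1,\dots,D_m$.

**Theorem 4.** *Let $\mathcal R\subseteq\mathcal E$, and let $\mathcal S$ be reached from $\mathcal B$ by any sequence of steps.*

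*(i) A vector $u$ with $u(\top)=0$ lies in $K(\mathcal R)$ iff its equations are valid. An equation is valid before a step iff its substituted form is valid afterwards.*

*(ii) $K(\mathcal S)\subseteq K(\mathcal R)$, with equality if the equations of generators of $K(\mathcal R)$, formed for $\mathcal S$, are all trivial.*

*(iii) A disjoint step from $\mathcal S$ to $\mathcal S'$ turns the equations of any $u$ for $\mathcal S$ into its equations for $\mathcal S'$, and $K(\mathcal S)\subseteq K(\mathcal S')$. So if all steps are disjoint and the list becomes trivial, the final kernel is $K(\mathcal R)$.*

*(iv) If $D_k$ meets $D_0$ in (4), where $1\leqslant k\leqslant m$, then $s_k=0$ is valid. Hence any step can be made disjoint by first deleting all such $(v|D_k)$, using steps with $m=0$.*

*Proof.* Fix $(v|A)\in\mathcal R$. The invariant is:

$$\text{the } D_j \text{ with } j\in J_v \text{ and } z_j=1 \text{ partition } A. \tag{5}$$

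It holds for $\mathcal B$, since $A$ does not mention $v$. Consider a step for $v$, so that $z_0=z_1+\dots+z_m$. If $z_0=0$, then $z_1=\dots=z_m=0$, and the step does not touch the partition. If $z_0=1$, then exactly one of $z_1,\dots,z_m$, say $z_k$, equals 1, and the step merges the blocks $D_0$ and $D_k$. In both cases the surviving $z_j$ keep their values, and (5) persists. As the $z_j$ satisfy (4), substitution does not affect validity.

By (5),
$$u(A\dot v)=\sum_{j\in J_v}z_j\,u(D_j\dot v).$$
So $u$ balances all of $\mathcal R$ iff its equations are valid, which completes (i). Trivial equations are valid, so $K(\mathcal S)\subseteq K(\mathcal R)$. Generators with trivial equations lie in $K(\mathcal S)$, which completes (ii).

For (iii), substitution changes the coefficient of $s_k$ to $u(D_k\dot v)+u(D_0\dot v)$. In a disjoint step, this equals $u((D_k\vee D_0)\dot v)$. Trivial equations stay trivial under substitution, so $K(\mathcal S)\subseteq K(\mathcal S')$. The last assertion follows from (ii).

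For (iv), if $z_k=1$ for some $(v|A)\in\mathcal R$, then $z_0=1$ as well. Then $D_0$ and $D_k$ are different blocks in (5) and cannot meet. ∎

Lemma 11(ii) and Corollary 12 of [5] state (iii) without mentioning disjointness. The following example shows that the condition cannot simply be dropped.

**Example 5.** Take atoms $a,b,c$ and $\mathcal R=\emptyset$, so that every equation is valid. Delete all conditionals for $a$ and $b$. Let $C_0,\dots,C_3$ be the antecedents of the basic conditionals for $c$. The step $s_0=s_1+s_2$ leaves the antecedents $C_0\vee C_1$, $C_0\vee C_2$ and $C_3$.

Define $u$ by $u(C_jc)=-u(C_j\overline c)=-1,1,1,0$ for $j=0,1,2,3$. Then $u\in K(\mathcal S)$. The further step $s_1=s_2$ creates $(c|C_0\vee C_1\vee C_2)$, which $u$ does not balance. So $K(\mathcal S)\not\subseteq K(\mathcal S')$. ∎

## 6 Examples – deleting versus joining

**The example of [5].** The atoms $a,b,c$ stand for *student*, *young* and *single*. The three relations read off from the distribution in [5, Section 6] are, as formal sums of worlds,
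$$u_1=\overline ab\overline c-\overline a\overline b\overline c,\qquad
u_2=abc+\overline ab\overline c-ab\overline c-\overline abc,\qquad
u_3=a\overline bc+\overline a\overline b\overline c-a\overline b\overline c-\overline a\overline bc .$$

Both $u_2$ and $u_3$ vanish on a conjunction iff it does not mention both $a$ and $c$. Among those conjunctions, $u_1$ vanishes exactly on
$$\top,\quad \dot a,\quad \dot c,\quad a\dot b,\quad \dot bc .$$
A conditional $(v|A)$ survives iff $Av$ and $A\overline v$ both occur in this list. Hence
$$\mathcal S_3=\{(a|\top),\ (c|\top),\ (b|a),\ (b|c)\}.$$
These are precisely the four conditionals found in [5].

**An example where joining cannot succeed.** Let $\mathcal R=\{(c|a),(c|\overline a),(c|b)\}$. Define $P$ by (3), with six different primes as the $\alpha_i^\pm$ and with $\alpha_0$ normalizing. By unique factorization, $P$ represents $\mathcal R$ faithfully. Its kernel is generated by the two vectors
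$$ab\dot c+\overline a\overline b\dot c-a\overline b\dot c-\overline ab\dot c,\qquad \dot c\in\{c,\overline c\}.$$

Index the basic conditionals for $c$ by their antecedents. The valid equations for $c$ are the multiples of
$$s_{ab}+s_{\overline a\overline b}=s_{a\overline b}+s_{\overline ab}.$$
None of them has the form (4). So these four conditionals are never changed, and every run of the joining procedure keeps the kernel $\{0\}$. This is the obstacle described in [5, Section 7].

The deletion procedure retains exactly those members of $\mathcal E$ that do not mention both $a$ and $b$. By Theorem 2, $P$ represents this set faithfully.

## 7 Outlook

For a positive distribution that faithfully represents some set of single-elementary conditionals, generators of the kernel always suffice to find such a set. Equations that are not of the form (4) need no special treatment. The proof of Theorem 2 uses only that $\mathcal E$ is finite and contains $\mathcal R$ and $\mathcal B$, so it applies equally to other finite classes of candidates with these properties.

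Two issues remain. As in [5], the kernel elements are taken as input, and we have not addressed how to obtain them from noisy data. Moreover, Corollary 3 comes only within a factor of two of the smallest faithfully represented subset of $\mathcal E$. We leave open how hard it is to find a smallest one.

## References

[1] C. Beierle and G. Kern-Isberner, 'An alternative view of knowledge discovery', in *Proceedings 36th Hawaii International Conference on System Sciences*, (2003).

[2] J. Fisseler, G. Kern-Isberner, A. Koch, C. Müller, and C. Beierle, 'CondorCKD – Implementing an algebraic knowledge discovery system in a functional programming language', report, FernUniversität in Hagen, (2006).

[3] D. Geiger, C. Meek, and B. Sturmfels, 'On the toric algebra of graphical models', *Annals of Statistics*, **34**, 1463–1492, (2006).

[4] D. Helmbold, R. Sloan, and M.K. Warmuth, 'Learning nested differences of intersection-closed concept classes', *Machine Learning*, **5**, 165–196, (1990).

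[5] G. Kern-Isberner, 'Solving the inverse representation problem', in *Proceedings 14th European Conference on Artificial Intelligence (ECAI 2000)*, IOS Press, (2000).

[6] G. Kern-Isberner, *Conditionals in Nonmonotonic Reasoning and Belief Revision*, LNAI 2087, Springer, 2001.

[7] G. Kern-Isberner and J. Fisseler, 'Knowledge discovery by reversing inductive knowledge representation', in *Proceedings KR 2004*, pp. 34–44, AAAI Press, (2004).

[8] L.G. Valiant, 'A theory of the learnable', *Communications of the ACM*, **27**, 1134–1142, (1984).
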